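# Arbitrarily Slow Mobility Shifts the Stability Threshold of Uplink Random Access under Power-Law Path Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** AlAmmouri, Andrews and Baccelli showed that an uplink cell of static users, served at SINR-dependent rates under a bounded path loss, has a critical arrival rate $\lambda_c$ that does not depend on the path loss. We ask what happens when users move while they transmit. We consider independent Markovian motions that spread out near the base station and do not linger there, such as reflected Brownian motion at any positive speed. With path loss $r^{-\eta}$, $\eta>2$, fixed transmit powers and Shannon rates, we prove that the critical arrival rate is exactly $(\eta/2)\lambda_c$, whereas it stays at $\lambda_c$ for static users. This holds for every file size distribution with finite mean. We also find the threshold for fractional power control and for concave rate functions of at most logarithmic growth. With a large enough processing gain, mobility lowers it. For the bounded path loss $(1+r)^{-\eta}$ the threshold returns to $\lambda_c$, but the interval up to $(\eta/2)\lambda_c$ becomes a metastable window. For Shannon rates, exponential files, and a motion that mixes to the uniform law and is scaled with the cell, the mean time to congestion is exponential in the cell area, and we compute its exact exponent.

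## I. Introduction

In an unscheduled uplink, a device starts sending as soon as it has a file and interferes with the others until the file is delivered. For a single cell of this kind, [1] found the largest sustainable arrival rate and showed that the geometry has no influence on it. Users in that model never move. It is tempting to think that very slow motion is a negligible perturbation. This paper shows that it is not.

### A. History and Motivation: Capture in Random Access

On a collision channel, a large backlog destroys throughput. Exponential back-off is unstable [2], as are all back-off protocols [3]. Unequal received powers can help, since one strong packet may be decoded despite many weak ones. If the powers are redrawn in every slot from a heavy-tailed law, this capture effect survives an arbitrarily large backlog [4].

Static users do not redraw their powers. Those near the base station (BS) finish first, and the backlog consists of weak users among whom no one stands out. Moving users lie between these two cases: service empties the neighbourhood of the BS, and motion refills it. One might therefore expect a threshold that varies continuously with the speed. We find instead that it jumps at speed zero.

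### B. Related Work: Mobility in Wireless Networks

The model of [1] is the cellular counterpart of the birth-death networks of [7]. Its threshold was established for static users, exponential files and bounded path loss.

The constant $\eta/2$ is due to Jacquet [5], who computed the mean total Shannon rate received from a *snapshot* of a Poisson field. The law of the whole snapshot is described in [6]. These results have no traffic dynamics, and we do not claim the snapshot formulas as new. Our problem is whether a queue attains the snapshot value, given that its departures preferentially remove the users who produce that value.

Mobility is known to increase the capacity of ad hoc networks [8]. It is also known to give speed-independent stability conditions in processor-sharing networks with finitely many cells or channel states [9], [10]. Ramesan and Baccelli [11] showed that motion gives stability guarantees to a queue in an exogenous field of interferers. These works average over an environment that does not change with the backlog. Here the interferers are the backlog itself, and the throughput comes from a region that shrinks as the backlog grows.

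### C. Summary of Contributions

Let $\eta$ be the path loss exponent, $l$ the channel inversion parameter, and $\theta=\eta(1-l)/2$. The motion is subject to the assumptions of Section II.

1. For power-law path loss and any file size law with finite mean, we find the exact critical arrival rate (Theorem 1). For Shannon rates it is $\max(1,\theta)\lambda_c$. If $\theta>1$, the low-SINR rate function of [1] makes the cell stable at every arrival rate, while a large processing gain pushes the threshold below $\lambda_c$.
2. For static users, or for bounded path loss, the threshold is $\lambda_c$ (Theorem 2). The dependence on the speed is therefore discontinuous.
3. For bounded path loss, Shannon rates and exponential files, loads between $\lambda_c$ and $\theta\lambda_c$ are metastable in a large cell. We find the exact exponential order of the mean first passage time (Theorem 3).
4. With several BSs, power-law path loss, $\eta>2$ and fixed powers, the thresholds simply add, whatever the layout (Theorem 4).

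Section II gives the model and Section III the main tools. Sections IV and V treat stability and metastability, and Section VI discusses an extension. The longer proofs are in the appendices.

## II. System Model

The cell is a compact set $\mathcal D\subset\mathbb R^2$ with the BS at an interior point, taken as the origin. Let $B$ be the bandwidth, $1/\mu$ the mean file size, and $\lambda$ the arrival rate per unit area. The threshold of [1] is
$$\lambda_c=\frac{B\mu}{\ln(2)|\mathcal D|}.$$
We measure data in units of $1/\mu$ and time in units of $\ln(2)/(B\mu)$. Users then arrive as a Poisson process of rate $\rho=\lambda/\lambda_c$, which we call the load. File sizes are i.i.d. copies of a positive variable $F$ with mean one. A user leaves when its file has been sent. The number of active users is $N(t)$.

The path loss is $(\delta+|x|)^{-\eta}$ with $0\le\delta\le1$. With channel inversion parameter $l\in[0,1)$, a user at $X_i$ is received with normalized power
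$$W_i=(\delta+|X_i|)^{-2\theta},\qquad \theta=\eta(1-l)/2 .$$
All powers exceed a constant $w>0$ that does not depend on $\delta$. For a set $A$ of active users, let $S=\sum_{i\in A}W_i$ and $T=S+\sigma^2$, where $\sigma^2>0$ is the noise power. User $i$ is served at rate $\phi(W_i/(T-W_i))$, so the throughput is
$$R(A)=\sum_{i\in A}\phi\Big(\frac{W_i}{T-W_i}\Big).$$
We write $R_s$ for the throughput at time $s$. Unless stated otherwise, $\phi$ is concave and nondecreasing, with $\phi(0)=0$, $\phi'(0)=1$ and $\phi(y)\le C_\phi\ln(1+y)$. The Shannon rate is $\phi(y)=\ln(1+y)$.

Each user carries an independent copy of a time-homogeneous, right-continuous strong Markov process $\xi(s)$, which determines its position $X(s)\in\mathcal D$. Initial states are i.i.d. with an arbitrary law. Arrival times, file sizes and motions are independent. We use the following assumptions.

- **(M1) Spreading.** There are $s_0>0$ and a function $g$, bounded away from $0$ and $\infty$, such that $\mathbb P_\xi(|X(s_0)|\le r)/(\pi r^2)\to g(\xi)$ as $r\to0$, uniformly in $\xi$.
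- **(M2) No lingering.** There are $C,a>0$ such that $\mathbb E_\xi\int_0^1\mathbf 1\{|X(s)|\le r\}\,ds\le Cr^a$ for all $\xi$ and $r$.

By the Markov property, (M1) holds uniformly over all times $s\ge s_0$, with limit $g_s(\xi)=\mathbb E_\xi\, g(\xi(s-s_0))$. In Section V only, we also assume:

- **(M3) Mixing.** $g_s\to1/|\mathcal D|$ uniformly as $s\to\infty$.

*These assumptions are preserved when the motion is slowed down by any constant factor.* Here are two examples that satisfy all three.

- *Reflected Brownian motion in a disc.* The heat kernel is continuous and positive, is $O(1/s)$ for $s\le1$, and converges uniformly to $1/|\mathcal D|$.
- *The random direction model in a square with specular reflection.* Legs have a fixed duration, and velocities have a continuous isotropic density supported in an annulus that excludes $0$. After unfolding, the completed legs form a random walk on a torus with a continuous step density, which gives (M1) and (M3). Each leg spends time $O(r)$ within distance $r$ of the BS, which gives (M2).

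**Definition 1 (Stability).** The cell is *stable* if it empties in finite mean time from every initial state and its busy period has finite mean. By regeneration, it then converges to a unique stationary regime. It is *unstable* if $\liminf N(t)/t>0$ almost surely from every initial state. The *critical load* is $\kappa$ if the cell is stable for $\rho<\kappa$ and unstable for $\rho>\kappa$.

## III. Methodology of Analysis

With $n$ users in the cell and $\theta>1$, the throughput is produced by the few users within distance of order $n^{-1/2}$ of the BS. Each of them stays that close for a vanishing time. The departures in a fixed time window therefore hardly affect the throughput, however they are selected. We make this precise using two elementary lemmas.

**Lemma 1 (Monotonicity).** *Fix the arrival times and trajectories. Deleting users, reducing file sizes or increasing $\phi$ can only decrease each residual file, at all times.*

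*Proof.* While the modified active set is contained in the original one, each of its users is served at least as fast. The residual files stay ordered, so the inclusion survives the next arrival or departure. ∎

**Lemma 2.** *Let $A$ be finite and nonempty, with largest powers $W_{(1)}\ge W_{(2)}$. Put $p=W_{(1)}/T$ and $I=T-W_{(1)}$.*

*(a) $c_0\le R(A)\le C_\phi\ln(T/\sigma^2)$, where $c_0=\phi(w/(w+\sigma^2))$.*

*(b) $\frac{\phi(p)}p\frac ST\le R(A)\le\frac1{1-p}$.*

*(c) If $|A|\ge2$, then $R(A)\le2+C_\phi\ln(1+W_{(1)}/W_{(2)})$.*

*(d) If $A'\triangle A$ has total power at most $\epsilon I$, with $\epsilon\le1/2$, then $|R(A')-R(A)|\le2\epsilon(1+R(A))$.*

*Parts (c) and (d) also hold for infinite summable families without noise.*

*Proof.* The ratio $\phi(y)/y$ is nonincreasing and at most one. This gives (b) and $R(A)\ge\phi(S/T)\ge c_0$. With $T_i=\sigma^2+W_1+\dots+W_i$, we have $T/(T-W_i)\le T_i/T_{i-1}$, and the upper bound in (a) telescopes. For (c), every user except the strongest has SINR at most $2W_i/T$. For (d), the interference seen by a common user changes by a factor in $[1-\epsilon,1+\epsilon]$, so its rate changes by a fraction at most $2\epsilon$. The added and removed users have total rate at most $2\epsilon$. ∎

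For $\theta>1$ and $z\ge0$, let $\tau(z)$ be the mean noiseless throughput of the powers $(\sqrt z+|x|)^{-2\theta}$, where $x$ ranges over a unit-rate planar Poisson process. By scaling, for $z>0$ this is the mean throughput of a Poisson field of density $z$ with powers $(1+|x|)^{-2\theta}$. The function $\tau$ is finite and continuous, by Lemma 2(c) and dominated convergence. Appendix A recalls that
$$\tau(0)=\frac{\sin(\pi/\theta)}{\pi}\int_0^\infty\phi(y)\,y^{-1-1/\theta}\,dy. \tag{1}$$

Now consider a window $[0,h]$ that starts with a set $A_0$ of $n$ users in arbitrary states $\xi_i$. Let $\mathcal N$ be the set of arrivals in the window, and let $D$ be the number of users of $A_0$ that leave during it. For the analysis, users keep moving after they leave.

**Lemma 3 (Averaging).** *Assume (M1), (M2) and $\theta>1$. Fix $h>s_1\ge s_0$ and $\bar z<\infty$. There is a sequence $\epsilon_n\downarrow0$ with the following property. For every $\delta$ with $n\delta^2\le\bar z$ and every initial state with $n$ users,*
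$$\Big|\int_{s_1}^h\big(R_s-\tau(z_s)\big)ds\Big|\le Z+\epsilon_nD,\qquad \mathbb EZ^2\le\epsilon_n, \tag{2}$$
*where $z_s=\delta^2\sum_{i\in A_0}g_s(\xi_i)$ and $Z\ge0$ depends only on the arrival times and trajectories in $[0,h]$. If $\theta\le1$ and $\delta=0$, the same holds with $\tau$ replaced by $1$.*

*Proof.* See Appendix B. ∎

The lemma makes no assumption on the file sizes or on which users leave.

## IV. Stability Conditions

**Theorem 1.** *Let $\delta=0$ and assume (M1) and (M2). For every file size law with mean one and every $\sigma^2>0$, the critical load is*
$$\kappa=\begin{cases}1,&\theta\le1,\\[1mm] \dfrac{\sin(\pi/\theta)}{\pi}\displaystyle\int_0^\infty\phi(y)\,y^{-1-1/\theta}\,dy,&\theta>1.\end{cases}$$

**Theorem 2.** *For every file size law with mean one, the critical load is $1$ in each of the following cases:*

*(i) $\delta>0$, with any motion;*

*(ii) $\delta=0$, with static users that are not located at the origin.*

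The threshold in Theorem 1 is the same for all admissible motions and all positive speeds. Static users are sensitive only to the slope of $\phi$ at zero, while moving users are sensitive to the whole function.

**Corollary 1.** *Let $\delta=0$ and $\theta>1$, and assume (M1) and (M2).*

*(a) For Shannon rates, the critical arrival rate is $\theta\lambda_c=\frac{\eta(1-l)}2\lambda_c$.*

*(b) With processing gain $G$, that is, $\phi(y)=G^{-1}\ln(1+Gy)$, it is $\theta G^{1/\theta-1}\lambda_c$.*

*(c) For the low-SINR rate $\phi(y)=y$, the cell is stable at every arrival rate.*

*Proof.* Integration by parts gives $\int_0^\infty\ln(1+y)y^{-1-1/\theta}dy=\pi\theta/\sin(\pi/\theta)$. This proves (a), and (b) follows by scaling. For (c), the rate function $\min(y,c)$ has a critical load proportional to $c^{1-1/\theta}$. Apply Lemma 1 with $c$ large. ∎

Take $\eta=4$ and $l=0$. With Shannon rates, the slightest motion doubles the threshold. With $G=64$, it divides the threshold by four, so a stable cell can be made unstable by letting its users move. The reason is that a user passing the BS suppresses everyone else while converting its own high SINR into few bits.

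To prove the theorems, say that the cell has *saturated throughput* $\kappa$ if, for some $s_0$ and every $h>s_0$, (2) holds with $s_1=s_0$ and with $\tau(z_s)$ replaced by $\kappa$.

**Proposition 1.** *Suppose that the cell has saturated throughput $\kappa>0$, and that either (M2) holds or the powers are bounded. Then the critical load is $\kappa$.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 1.* Combine Lemma 3, in which now $z_s=0$, with (1) and Proposition 1. ∎

*Proof of Theorem 2.* Suppose first that the powers are bounded. Then $R_s$ is bounded by Lemma 2(c). On $\{D\le n/2\}$, Lemma 2(b) gives $R_s\to1$ uniformly as $n\to\infty$. On $\{D>n/2\}$, we have $|R_s-1|\le CD/n$. The saturated throughput is thus $1$, which proves (i).

In case (ii), let $\rho>1$. Delete all users with power above a level so high that the remaining load exceeds one. The bounded case and Lemma 1 give instability. Stability for $\rho<1$ is proved in Appendix D. ∎

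## V. Metastability

### A. Analysis

Physical path loss functions are bounded, so by Theorem 2 the gain from mobility cannot last forever. We now determine how long it lasts. Throughout this section, rates are Shannon rates, files are exponential, and $\theta>1$.

We let $\delta\to0$ with the cell, the noise and the motion fixed. After dilation by $1/\delta$, this is a cell with the path loss $(1+r)^{-\eta}$ used in [1] and with area
$$\Omega=|\mathcal D|/\delta^2 .$$
In those units, the cell-edge SNR and the time needed to cross the cell are held fixed.

**Lemma 4.** *For $z>0$,*
$$\tau(z)=\int_0^\infty z\psi(t)e^{-z\psi(t)}\frac{dt}t,\qquad \psi(t)=\int_{\mathbb R^2}\big(1-e^{-t(1+|x|)^{-2\theta}}\big)dx .$$
*The function $\tau$ decreases strictly from $\tau(0)=\theta$ to $\tau(\infty)=1$.*

*Proof.* See Appendix A. ∎

**Theorem 3.** *Assume (M1)–(M3), Shannon rates, exponential files and $\theta>1$. Fix $\rho>0$ and $b>0$. Start with an empty cell, and let $\mathcal T$ be the first time at which $N(t)\ge b\Omega$. Then*
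$$\lim_{\delta\to0}\frac{\ln\mathbb E\mathcal T}{\Omega}=\int_0^b\Big(\ln\frac{\tau(z)}\rho\Big)^+dz .$$

*Proof.* See Appendix E. ∎

For small $\delta>0$ there are therefore three regimes.

- If $\rho<1$, the cell is stable.
- If $1<\rho<\theta$, the cell is unstable, but $\tau(z_*)=\rho$ has a unique root. The mean time to reach any density $b\ge z_*$ is
$$\exp\Big(\Omega\int_0^{z_*}\ln\frac{\tau(z)}\rho\,dz+o(\Omega)\Big).$$
- If $\rho\ge\theta$, the cell is unstable and the mean time to reach any density is $e^{o(\Omega)}$.

The exponent depends neither on the speed nor on the noise.

### B. Connection to Prior Works

The first passage analysis of [1] treats full channel inversion and finds a time that grows only linearly with the transmit power. Theorem 3 gives exponential growth in the system size, over a window of loads that does not shrink. The barrier $z_*$ solves a Poisson rate-conservation equation of the kind used in [1] as a first-order approximation. For moving users, this equation yields the exact exponent, provided that the density is taken to be uniform.

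Mobility also produces metastability in the large networks of queues studied in [12] and [13]. The mechanism here is different and needs only one cell. Once the users are dense on the scale of the path loss cutoff, none of them can capture the receiver.

## VI. Discussion and Future Work

### A. Discussion

The multi-cell problem was left open in [1], because interference couples the cells. With moving users and power-law path loss, this coupling does not affect the threshold.

**Theorem 4.** *Place $n_{\rm BS}$ base stations at distinct interior points of $\mathcal D$. Let each user be served by the BS currently nearest to it, and interfere at every BS. Assume $\delta=0$, $l=0$, $\eta>2$, and that (M1) and (M2) hold around each BS. Then the critical value of the total load is $n_{\rm BS}\,\kappa$, with $\kappa$ as in Theorem 1.*

*Proof.* See Appendix F. ∎

### B. Future Work

We have not treated the boundary case $\rho=\kappa$. Our estimates are also not uniform in the speed. For loads between the static and mobile thresholds, it would be useful to know how the backlog behaves as the speed tends to zero.

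## Appendix A: Proof of (1) and Lemma 4

Let $\alpha=1/\theta$, and let $I$ be the total power of the Poisson field with $z=0$. By the Mecke formula,
$$\tau(0)=\int_{\mathbb R^2}\mathbb E\,\phi(|x|^{-2\theta}/I)\,dx=\pi\alpha\,\mathbb E[I^{-\alpha}]\int_0^\infty\phi(y)y^{-1-\alpha}dy .$$
Since $\mathbb Ee^{-tI}=\exp(-\pi\Gamma(1-\alpha)t^\alpha)$, we have $\mathbb E I^{-\alpha}=1/(\pi\alpha\Gamma(\alpha)\Gamma(1-\alpha))$. This gives (1).

The formula in Lemma 4 follows from the Mecke formula and the identity $\ln(1+W/I)=\int_0^\infty(1-e^{-tW})e^{-tI}dt/t$, used as in [14]. Integration by parts gives
$$\psi(e^x)=\pi\int_0^\infty\exp\big(x-v-e^{x-v}\big)\big(e^{v/(2\theta)}-1\big)^2dv .$$
This is a convolution of log-concave functions, so it is log-concave in $x$. Hence $\chi(t)=\psi(t)/(t\psi'(t))$ is nondecreasing. As $\psi(t)$ is of order $t$ at $0$ and of order $t^{1/\theta}$ at $\infty$, the limits of $\chi$ are $1$ and $\theta$. The substitution $y=z\psi(t)$ gives
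$$\tau(z)=\int_0^\infty e^{-y}\,\chi\big(\psi^{-1}(y/z)\big)\,dy,$$
and the remaining claims follow. ∎

## Appendix B: Proof of Lemma 3

Constants may depend on $h$, $\bar z$, $\rho$ and the fixed model parameters. They do not depend on $n$, $\delta$ or the initial state.

### A. Two Consequences of (M2)

Let $J$ be the time that a user spends within distance $r$ of the BS during a subinterval of $[0,h]$. Expanding $J^k$ over ordered times and using the Markov property gives
$$\mathbb EJ^k\le k!\,(Cr^a)^{k-1}\,\mathbb EJ\le k!\,(Cr^a)^k. \tag{3}$$

Let $\hat T_s$ be the noise plus the powers of all users in $A_0$ and all arrivals up to time $s$, including those that have left. Put $\Lambda_s=C_\phi\ln(\hat T_s/\sigma^2)$. By Lemma 2(a), $\Lambda_s$ bounds the throughput of every subset of these users.

For $q=\min(1,a/(4\theta))$, (M2) and subadditivity give $\mathbb E\int_0^h\hat T_s^{\,q}ds\le C(n+1)$. Jensen's inequality for the concave function $\ln^4(e^3+x)$ then yields
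$$\mathbb E\int_0^h\Lambda_s^4\,ds\le C\ln^4(n+2). \tag{4}$$
Conditionally on $|\mathcal N|=k$, the same holds with $n+k$ in place of $n$. Both bounds are immediate when the powers are bounded.

### B. Removing the Arrivals and Departures

Let $r_n=n^{-1/(4\theta)}$, so that a user beyond distance $r_n$ has power at most $\sqrt n$. Let $\beta=\min(1/4,a/(16\theta))$. Let $J^*$ be the largest time spent within distance $r_n$ during $[0,h]$ by a user of $A_0\cup\mathcal N$. By (3), $\mathbb E(J^*)^k\le C_k\,n^{1-4\beta k}$. Taking $k$ large gives $\|J^*\|_2\le Cn^{-3\beta}$. Put $U^2=\int_0^h(1+\Lambda_s)^2ds$, so that $\|U\|_4\le C\ln n$ by (4).

Suppose that $D\le n^\beta$ and $|\mathcal N|\le n^\beta$. Then at most $2n^\beta$ users ever belong to the symmetric difference of $A_0$ and the active set. The times at which one of them is within distance $r_n$ have measure at most $2n^\beta J^*$. At all other times their total power is at most $2n^{3/4}$, whereas $I(A_0)\ge(n-1)w$. Lemma 2(d) and the Cauchy–Schwarz inequality give
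$$\int_0^h|R_s-R_s(A_0)|\,ds\le CU\big(n^{-1/4}+(n^\beta J^*)^{1/2}\big).$$

In every case this integral is at most $\sqrt h\,U$. If $D>n^\beta$, then $U\le U\mathbf 1\{U>n^{\beta/2}\}+n^{-\beta/2}D$. The integral is therefore always at most $Z'+Cn^{-\beta/2}D$, where
$$Z'=CU\Big(n^{-1/4}+(n^\beta J^*)^{1/2}+\mathbf 1\{|\mathcal N|>n^\beta\}+\mathbf 1\{U>n^{\beta/2}\}\Big).$$
By Hölder's inequality, $\|Z'\|_2\to0$. It remains to show that
$$\int_{s_1}^h\big(R_s(A_0)-\tau(z_s)\big)ds\to0\quad\text{in }L^2, \tag{5}$$
uniformly. This statement involves only $n$ independent trajectories.

### C. The Throughput at a Fixed Time

Let $s\ge s_0$. By (M1), $cr^2\le\mathbb P(|X_i(s)|\le r)\le Cr^2$ for all $r\le\max_{\mathcal D}|x|$. Let $r_{(1)}\le r_{(2)}$ be the two smallest distances. The union bound and Chebyshev's inequality give
$$\mathbb P(\sqrt n\,r_{(1)}\le1/u)+\mathbb P(\sqrt n\,r_{(2)}>u)\le Cu^{-2}. \tag{6}$$
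By Lemma 2(c), $R_s(A_0)\le\Xi_s:=2+C_\phi\ln(1+(r_{(2)}/r_{(1)})^{2\theta})$. By (6), $\Xi_s$ has uniformly exponential tails.

Put $m=\sum_ig_s(\xi_i)$, which is of order $n$. By (M1) and the Poisson limit theorem for null arrays, the points $\pi m|X_i(s)|^2$ converge to a unit-rate Poisson process on $[0,\infty)$. This holds along any sequence of times $s\ge s_0$ and initial states with $n\to\infty$. After multiplication by $m^{-\theta}$, the powers are $(\sqrt{z_s}+\sqrt m|X_i(s)|)^{-2\theta}$ and the noise tends to zero.

If $\theta\le1$ and $\delta=0$, the largest rescaled power is tight. Their sum tends to infinity in probability, because the limiting Poisson sum diverges. By Lemma 2(b), $R_s(A_0)\to1$ in probability, and hence in $L^2$. This proves (5) in that case.

Now let $\theta>1$. Let $\tilde R_s$ be the minimum of $K$ and the throughput of those users of $A_0$ that lie within distance $Kn^{-1/2}$. Set $\tilde R_s=0$ if there are fewer than two such users. Then $\tilde R_s\le\Xi_s$.

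The other users have mean total power at most $Cn^\theta K^{2-2\theta}$. Also, $I(A_0)\ge n^\theta(\sqrt{\bar z}+\sqrt n\,r_{(2)})^{-2\theta}$. Lemma 2(d), (6) and domination by $\Xi_s$ give
$$\|R_s(A_0)-\tilde R_s\|_2\to0\quad\text{as }K\to\infty,\ \text{uniformly}. \tag{7}$$
The same truncation approximates the Poisson throughput. For fixed $K$, $\tilde R_s$ is a bounded functional that is almost surely continuous at the Poisson limit. Passing to subsequences along which $m/n$ and $z_s$ converge, and using the continuity of $\tau$, we obtain
$$\mathbb ER_s(A_0)-\tau(z_s)\to0\quad\text{uniformly}. \tag{8}$$

### D. Concentration

Let $J_i$ be the time in $[s_1,h]$ that user $i$ spends within distance $Kn^{-1/2}$. Then $\mathbb EJ_i\le CK^2/n$. Resampling trajectory $i$ changes $\int_{s_1}^h\tilde R_sds$ by at most $K(J_i+J_i')$, where $J_i'$ is an independent copy of $J_i$. The Efron–Stein inequality and (3) give
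$$\operatorname{Var}\int_{s_1}^h\tilde R_s\,ds\le2K^2\sum_i\mathbb EJ_i^2\le CK^4(Kn^{-1/2})^a .$$
Let $n\to\infty$ and then $K\to\infty$. Together with (7) and (8), this proves (5). ∎

## Appendix C: Proof of Proposition 1

### A. Stability

Let $\rho<\kappa$. Choose $\epsilon>0$ with $\rho(1+2\epsilon)<\kappa(1-3\epsilon)$, and put $h=s_0/\epsilon$. With $f_i$ denoting the residual files, define
$$H=\sum_{i\text{ active}}\big[\epsilon+f_i+M(f_i-f_*)^+\big].$$
The constants $M$ and $f_*$ are chosen below. Let $Y$ be the total decrease of $H$ caused by service and departures during $[0,h]$.

*Many users.* By (2),
$$Y\ge\epsilon D+\int_{s_0}^hR_s\,ds\ge\kappa h(1-\epsilon)-Z+(\epsilon-\epsilon_n)D .$$
So there is an $n_0$, independent of $M$ and $f_*$, such that $\mathbb EY\ge\kappa h(1-2\epsilon)$ whenever $n\ge n_0$.

*Few users and a large file.* Suppose that $n<n_0$ and that some $f_i>f_*+1$. By (4), there is a $y$ such that $E=\{s\le h:\hat T_s\le y\}$ has mean measure at least $(1-\epsilon)h$. On $E$, every active user is served at rate at least $c=\phi(w/y)$. Take $M=\kappa\max(h,1/c)$.

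If user $i$ receives one unit of service in the window, then $Y\ge M\ge\kappa h$. Otherwise its residual file stays above $f_*$, and $Y\ge Mc|E|\ge\kappa|E|$. Hence $\mathbb EY\ge\kappa h(1-\epsilon)$.

Finally, choose $f_*$ so that $M\,\mathbb E(F-f_*)^+\le\epsilon$. Arrivals then add at most $\rho h(1+2\epsilon)$ to $H$ in mean. The drift of $H$ over a window is therefore at most $-\epsilon\kappa h$ outside the set
$$\mathcal C=\{n<n_0,\ \text{all }f_i\le f_*+1\}.$$
By Foster's criterion, $\mathcal C$ is reached in mean time $O(H)$. On $\mathcal C$, the function $H$ and the total work are bounded. Since $R\ge c_0$, the cell then empties within a fixed time if no user arrives. Repeated trials show that the mean time to empty is at most $C(1+H)$. An arriving user has $\mathbb EH<\infty$, so the mean busy period is finite.

### B. A Long-Run Bound on the Service

**Lemma 5.** *Fix $c,s_1,\bar\tau,\epsilon>0$ and assume (4). Start with $n$ users, and let $\zeta$ be the exit time of $N$ from an interval $\mathcal I\subset[cn,\infty)$ that contains $n$. Suppose that, from every state with $n'\in\mathcal I$ users and with $h=2s_1$,*
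$$\int_{s_1}^{2s_1}R_s\,ds\le\bar\tau s_1+Z+\epsilon_{n'}D,$$
*where $Z$ and $\epsilon_{n'}$ are as in (2). Then, with probability tending to one as $n\to\infty$,*
$$\int_0^tR_s\,ds\le(\bar\tau+\epsilon)t+\epsilon n\qquad\text{for all }t\le\zeta .$$
*The convergence depends only on the fixed constants, on $\rho$, and on the bounds in (2) and (4).*

*Proof.* For $j\ge1$, apply the hypothesis at time $(j-1)s_1$ if $\zeta>(j-1)s_1$. This defines $Z_j$ and $D_j$, which we set to zero otherwise. Put $\bar\epsilon=\epsilon_{\lceil cn\rceil}$. For $t\le\zeta$,
$$\int_0^tR_s\,ds\le\int_0^{s_1}R_s\,ds+\bar\tau t+\sum_{j\le t/s_1}(Z_j+\bar\epsilon D_j).$$
The first term has mean $O(\ln n)$ by (4).

Each user is counted in at most two of the $D_j$. With probability tending to one, at most $2\rho t+n$ users arrive by time $t$, for all $t$. On that event, $\sum_{j\le t/s_1}D_j\le4(n+\rho t)$.

Given the history at time $(j-1)s_1$, the variable $Z_j$ has mean at most $\sqrt{\bar\epsilon}$ and variance at most $\bar\epsilon$. The centred $Z_j$ with odd indices are martingale differences, and so are those with even indices. By the Hájek–Rényi inequality, the probability that the sum of the first $k$ centred terms exceeds $\epsilon'(k+n)$ for some $k$ is at most $C\sum_j(\epsilon'(j+n))^{-2}$. This tends to zero. Taking $\epsilon'$ small and using $\bar\epsilon\to0$ proves the lemma. ∎

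### C. Instability

Let $\rho>\kappa$. By Lemma 1, we may replace $F$ by $\min(F,f_*)$. Let $\bar f$ be its mean. Choose $f_*$ and $\epsilon\le\bar f/8$ so that $\rho\bar f>\kappa+2\epsilon$. The total residual work $V$ now satisfies $V\le f_*N$.

Start empty and condition on $k$ arrivals in $[0,1]$. They bring work $(\bar f+o(1))k$, while the mean service is $O(\ln k)$ by (4). With positive probability we therefore reach a state with $n$ users, $n$ as large as we wish, and with $V\ge\bar fn/2$.

Restart the clock there, and apply Lemma 5 with $\bar\tau=\kappa$ and $\mathcal I=[\bar fn/(8f_*),\infty)$. By the strong law, with probability tending to one, the work arriving by time $t$ exceeds $(\kappa+2\epsilon)t-\bar fn/8$ for all $t$. On both events,
$$f_*N(t)\ge V(t)\ge\bar fn/4+\epsilon t\qquad\text{for all }t\le\zeta .$$
This forces $\zeta=\infty$. So $N$ grows linearly with some probability $p_0>0$ when the cell starts empty.

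By Lemma 1, the conditional probability of linear growth, given the history up to any integer time, is at least $p_0$. Lévy's zero-one law shows that linear growth is almost sure. ∎

## Appendix D: Stability for Static Users

Let $\rho<1$, and choose $\epsilon>0$ with $\rho(1+2\epsilon)<1-\epsilon$. Put $M_1=1/\phi(1)$, and choose $y_1$ with $M_1\mathbb P(W>y_1)\le\epsilon$. Next choose $y$ such that $T>y$ implies
$$\frac{\phi(y_1/T)}{y_1/T}\cdot\frac ST\ge1-\epsilon .$$
Put $M=1/\phi(w/y)$, choose $f_*$ with $M\,\mathbb E(F-f_*)^+\le\epsilon$, and let
$$H=\sum_{i\text{ active}}\big[(1+M_1\mathbf 1\{W_i>y_1\})f_i+M(f_i-f_*)^+\big].$$

Arrivals increase $H$ at mean rate at most $\rho(1+2\epsilon)$. User $i$ is served at rate at least $\phi(W_i/T)\ge\phi(1)W_i/T$. If $W_i\le y_1$, its rate is also at least $(W_i/y_1)\phi(y_1/T)$. So when $T>y$, service decreases $H$ at rate at least $1-\epsilon$. When $T\le y$ and some $f_i>f_*$, it decreases $H$ at rate at least one.

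On the remaining set there are at most $y/w$ users, and both $H$ and the total work are bounded. We conclude as in Appendix C-A. ∎

## Appendix E: Proof of Theorem 3

Since files are exponential, each user leaves with intensity equal to its service rate. By (M3), $z_s-n/\Omega\to0$ as $s\to\infty$, uniformly over states with $n/\Omega$ bounded. The function $\tau$ is uniformly continuous.

### A. Lower Bound

If $\rho\ge\theta$, there is nothing to prove. Otherwise, fix $0<b'<b$ and $\gamma>0$ with $(1-3\gamma)\tau(b')>\rho$. Define
$$u(z)=\ln\frac{(1-3\gamma)\,\tau(\min(z,b'))}{\rho},\qquad \Phi(n)=\Omega\int_0^{n/\Omega}u(z)\,dz .$$
The function $u$ is nonincreasing, with values in an interval $[u_0,u_1]\subset(0,\infty)$. Hence $\Phi$ is concave.

Consider a state with $z=n/\Omega\le b'$, and write $u=u(z)$. We can fix $s_1$ and then $h$ so that, for all such states, $\int_{s_1}^h\tau(z_s)ds\ge(1-\gamma)h\tau(z)$. Let $\Delta=N(h)-n$. The exponential supermartingale of the arrival and departure processes gives
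$$\mathbb E\exp\Big(u\Delta-\rho h(e^u-1)+(1-e^{-u})\int_0^hR_s\,ds\Big)\le1 .$$
Let $\mathcal G$ be the event $\int_0^hR_sds\ge(1-2\gamma)h\tau(z)$. Since $\rho e^u=(1-3\gamma)\tau(z)$ and $\tau\ge1$,
$$\mathbb E[e^{u\Delta};\mathcal G]\le\exp\big(-\gamma h(1-e^{-u_0})\big)<1 .$$

Outside $\mathcal G$, (2) forces $Z\ge\gamma h/2$ or $D\ge\gamma h/(2\epsilon_n)$. As $\Delta\le|\mathcal N|-D$,
$$\mathbb E[e^{u\Delta};\mathcal G^c]\le\big(\mathbb Ee^{2u_1|\mathcal N|}\big)^{1/2}\Big(\mathbb P(Z\ge\gamma h/2)^{1/2}+e^{-u_0\gamma h/(2\epsilon_n)}\Big),$$
which tends to zero as $n\to\infty$. Thus $\mathbb Ee^{u\Delta}\le1$ for $n_0\le n\le b'\Omega$, where $n_0$ does not depend on $\delta$. For $n<n_0$, the mean of $e^{\Phi(N(h))}$ is bounded. By concavity of $\Phi$, there is therefore a constant $C_1$ such that
$$\mathbb Ee^{\Phi(N(h))}\le e^{\Phi(n)}+C_1\qquad\text{for all }n\le b'\Omega .$$

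By optional stopping, the probability that $N(jh)>b'\Omega$ for some $j\le k$ is at most $(1+C_1k)e^{-\Phi(b'\Omega)}$. Take $k=\lfloor e^{\Phi(b'\Omega)}/(4C_1)\rfloor$, so that this probability is at most $1/3$ for small $\delta$.

If this event fails and $\mathcal T\le kh$, some window contains at least $(b-b')\Omega$ arrivals. That has probability at most $ke^{-c\Omega\ln\Omega}$, which tends to zero. Hence $\mathbb E\mathcal T\ge kh/2$ for small $\delta$. Letting $\gamma\to0$ and then taking the supremum over $b'$ gives the lower bound.

### B. Upper Bound

Fix an integer $k$ and $\gamma>0$, and put $d=b/k$. Let $n_j=\lceil jd\Omega\rceil$ for $1\le j\le k$, and let $n_0$ be a large constant. For $0\le j<k$, put
$$\rho_j=\max(\tau(jd),\rho)+3\gamma .$$
We bound from below the probability of climbing from $n_j$ to $n_{j+1}$ users.

Choose $\gamma'\in(0,1)$ small and $s_1$ large, so that $\tau(z_s)\le\tau(jd)+2\gamma$ for all $s\ge s_1$ whenever the initial number of users lies in $\mathcal I=[(1-\gamma')n_j,\,n_{j+1})$. Let $\zeta$ be the exit time from $\mathcal I$. Take any $\epsilon\in(0,\gamma]$ with $(3+\gamma/\rho)\epsilon<\gamma'$.

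Let $\mathbb Q$ be the law under which the arrival rate is $\rho_j$ and all departure intensities are multiplied by $\rho/\rho_j$. This only changes the load and the mean file size, so Lemmas 3 and 5 apply under $\mathbb Q$. With $\mathbb Q$-probability tending to one as $n_j\to\infty$, uniformly in $\delta$ and in the starting state,
$$\int_0^tR_s\,ds\le\rho_jt+\epsilon n_j\qquad\text{for all }t\le\zeta. \tag{9}$$

The departures form a unit Poisson process run at the clock $(\rho/\rho_j)\int_0^tR_sds$. So, with probability tending to one, for all $t\le\zeta$:

- there are at least $(\rho_j-\gamma)t-\epsilon n_j$ arrivals by time $t$;
- there are at most $(1+\gamma/\rho)(\rho t+\epsilon n_j)+\epsilon n_j$ departures by time $t$.

It follows that $N(t)>(1-\gamma')n_j+\gamma t$ for $t\le\zeta$. The exit is then at $n_{j+1}$, and $\zeta\le n_{j+1}/\gamma$. If $n_0$ is large and $\delta$ is small, all these events hold together with $\mathbb Q$-probability at least $1/2$.

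On their intersection, (9) bounds the likelihood ratio at time $\zeta$:
$$\frac{d\mathbb P}{d\mathbb Q}=\Big(\frac\rho{\rho_j}\Big)^{n_{j+1}-n_j}\exp\Big((\rho_j-\rho)\zeta-\Big(1-\frac\rho{\rho_j}\Big)\int_0^\zeta R_s\,ds\Big)\ge\Big(\frac\rho{\rho_j}\Big)^{n_{j+1}-n_j}e^{-\epsilon n_j}.$$

An empty cell reaches $n_0$ users within time one with probability bounded below, uniformly in $\delta$. Indeed, given $n_0$ arrivals, no one leaves with probability at least $\mathbb E\exp(-\int_0^1\Lambda_sds)$, which (4) and Jensen's inequality bound below.

Chaining the $k$ stages, an empty cell reaches $b\Omega$ users within time $C\Omega$ with probability at least
$$p_\delta=c\,\exp\Big(-\sum_{j<k}\big[(n_{j+1}-n_j)\ln(\rho_j/\rho)+\epsilon n_j\big]\Big).$$
By Lemma 1, the same bound holds from every state, so $\mathbb E\mathcal T\le C\Omega/p_\delta$. Therefore
$$\limsup_{\delta\to0}\frac{\ln\mathbb E\mathcal T}\Omega\le\sum_{j<k}d\ln\frac{\rho_j}\rho+\epsilon kb .$$
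Let $\epsilon\to0$, then $\gamma\to0$, and then $k\to\infty$. ∎

## Appendix F: Proof of Theorem 4

Fix one BS. Let $T_s$ be its total received power plus noise, and let $R_s$ be the throughput it would have if it served all active users. Lemma 3 applies to $R_s$, because it does not depend on which users leave.

The users served elsewhere stay a fixed distance away from this BS, so their powers at it are bounded. Their contribution to $R_s$ is at most $CN(s)/T_s$, which is at most $C/w$.

For $s\ge s_0$, (M1) and Chebyshev's inequality show that at least $cn^{3/4}$ users of $A_0$ lie within distance $n^{-1/8}$, with probability $1-O(n^{-3/4})$. On that event, if $D\le\sqrt n$ and $|\mathcal N|\le n$, then $N(s)/T_s\le Cn^{-(\eta-2)/8}$. If $D>\sqrt n$, the contribution is at most $CD/\sqrt n$. Its integral over $[s_0,h]$ is thus absorbed into the right side of (2). Summing over the BSs, the network has saturated throughput $n_{\rm BS}\kappa$.

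It remains to check the other facts used in Appendix C. Lemma 1 is unchanged, and (4) holds at each BS. A user is received at its own BS at least as strongly as at any other. Its rate is therefore at least what it would be in a single cell where every user has its serving power. This gives the bound $c_0$ on the total throughput, and the bound $\phi(w/y)$ on each rate when the noise and the serving powers total at most $y$. The proof of Proposition 1 now applies. ∎
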